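# On Composing Parallel Belief Contractions via Order Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

On the "intersective" model of parallel contraction, the beliefs left after removing the union of two sets of sentences are determined by the beliefs left after removing each set. Chandler & Booth carry this model over to iterated change by aggregating total preorders (TPOs) over worlds. We ask whether the law for unions can be carried over too. Throughout, we require aggregation to unite the lowest ranks of its inputs and to preserve their unanimous strict preferences.

We show that a commutative and associative aggregator of this kind exists iff there are at most four worlds. With three or more atoms, moreover, no single aggregator of this kind makes a parallel extension of moderate contraction compositional for all priors. If the aggregator may depend on the prior TPO, however, every AGM operator satisfying the second postulate of Chopra *et al* has a compositional extension.

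Finally, we measure what must be stored, besides the output TPO, for aggregation to be resumed later. For anonymous aggregators that are defined on all profiles over $m$ worlds and also preserve unanimous weak preferences, the optimum is $\Theta(m)$ bits. MinRank attains this order of growth, whereas Synchronous TeamQueue needs exponentially many bits.

## 1 Introduction

Theories of belief contraction describe how an agent should give up some of her commitments while retaining others. The classical account [Alchourrón *et al.*, 1985] concerns one retraction of one sentence. It has since been extended to successive retractions, or *iterated* contraction [Chopra *et al.*, 2008], and to simultaneous ones, or *parallel* contraction [Fuhrmann and Hansson, 1994].

The two extensions were combined by Spohn [2010], using ranking functions, and by Chandler & Booth [2025a], using only total preorders (TPOs). Both proposals are *intersective*: a belief survives contraction by a set iff it survives contraction by each member. Chandler & Booth obtain the posterior TPO by applying a "TeamQueue" aggregator to the TPOs produced by the individual contractions. For this purpose they generalise the binary aggregators of [Booth and Chandler, 2016; 2019] to any number of inputs. Revision receives a related treatment in [Chandler and Booth, 2025b].

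Intersection has a further feature, which these papers do not pursue in the iterated case. It is *compositional*: the result for $S_1\cup S_2$ can be computed from the results for $S_1$ and $S_2$. An agent who has worked out the effect of withdrawing one witness's testimony, and separately that of withdrawing another's, need not start again in order to withdraw both. Can the same be true of her plausibility orderings? If not, what else must she remember?

We answer these questions for aggregators that unite the lowest ranks of their inputs, as intersectivity demands, and that preserve unanimous strict preferences.

- Such an aggregator can be commutative and associative iff there are at most four worlds (Theorem 1).
- With three or more atoms, no single such aggregator composes the contractions of a parallel extension of moderate contraction for all priors (Theorem 2).
- If the aggregator may depend on the prior TPO, composition is possible for every AGM operator that satisfies the second postulate of Chopra *et al* (Theorem 3).
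- Suppose that the aggregator is anonymous, is defined on all profiles over $m$ worlds, and also preserves unanimous weak preferences. Then $\Omega(m)$ bits must, in the worst case, be stored alongside its output if aggregation is to be resumed (Theorem 4). Ranking functions meet this bound up to a constant factor.

The closest precedents lie in belief fusion and in voting. Maynard-Reid & Shoham [2001] and Maynard-Reid & Lehmann [2000] obtain well-behaved iterated fusion by recording the sources of an agent's opinions. Their work supplies particular enrichments of belief states, whereas our lower bound applies to every enrichment that meets our conditions. Our measure of memory adapts the *compilation complexity* of Chevaleyre *et al* [2009], which has been determined for many individual voting rules [Xia and Conitzer, 2010]. We count only what is needed in addition to the output ordering, and bound it over an axiomatically defined class. An argument against identifying belief states with TPOs, on different grounds, appears in [Booth and Chandler, 2017].

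Section 2 recalls the necessary background. Section 3 introduces compositionality and presents the first three theorems. Section 4 deals with memory, and Section 5 lists some remaining questions. All proofs are in the appendix.

## 2 Background on parallel belief contraction

### 2.1 Serial and parallel contraction

Let $L$ be a propositional language with finitely many atoms, $W$ its set of worlds, and $[\![A]\!]$ the set of models of $A$. A belief state $\Psi$ has a TPO $\preccurlyeq_\Psi$ over $W$, whose minimal worlds are the models of its belief set $[\Psi]$. We assume that every TPO belongs to some state.

We also denote TPOs by $O,P,Q,R$, and write $\mathrm{low}(P)$ for $\min(P,W)$. The *ranks* of a TPO are its indifference classes, numbered upwards from 1. A real function $f$ *represents* $P$ on a set if, for $x,y$ in that set, $x\preccurlyeq_P y$ iff $f(x)\le f(y)$.

An AGM serial contraction operator $\div$ satisfies
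$$\mathrm{low}(\preccurlyeq_{\Psi\div A})=\mathrm{low}(\preccurlyeq_\Psi)\cup\min(\preccurlyeq_\Psi,[\![\neg A]\!]).$$
Of the four iteration postulates of Chopra *et al* [2008], we shall need only the second:

> $(\mathrm{C2}^{\div}_{\preccurlyeq})$ If $x,y\in[\![A]\!]$, then $x\preccurlyeq_{\Psi\div A}y$ iff $x\preccurlyeq_\Psi y$

A standard operator that satisfies all four is *moderate contraction* [Ramachandran *et al.*, 2012]. Above the lowest rank just specified, it places the remaining $\neg A$-worlds, and above those the remaining $A$-worlds. Each group keeps its prior order.

A parallel contraction operator $\oslash$ takes a state and a finite non-empty $S\subseteq L$ to a state. It *extends* $\div$ if $\preccurlyeq_{\Psi\oslash\{A\}}\,=\,\preccurlyeq_{\Psi\div A}$ for all $\Psi$ and $A$. The intersective approach requires:

> $(\mathrm{Int}^{\oslash}_{\mathrm b})$ $[\Psi\oslash S]=\bigcap_{A\in S}[\Psi\div A]$

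### 2.2 TeamQueue aggregation

In results that concern aggregation alone, $W$ may be any finite non-empty set. We put $m=|W|$.

A *profile* is a finite non-empty tuple $\mathbf P=\langle P_1,\dots,P_n\rangle$ of TPOs. An *aggregator* $\oplus$ maps each profile to a TPO. It is *anonymous* if permuting the inputs never changes the output. A *binary* aggregator is defined on pairs only, and is written $P\oplus Q$. We use the following conditions:

> $(\mathrm{Int}^{\oplus})$ $\mathrm{low}(\oplus\mathbf P)=\bigcup_i\mathrm{low}(P_i)$
>
> $(\mathrm{SPU}^{\oplus})$ If $x\prec y$ in every $P_i$, then $x\prec y$ in $\oplus\mathbf P$
>
> $(\mathrm{WPU}^{\oplus})$ If $x\preccurlyeq y$ in every $P_i$, then $x\preccurlyeq y$ in $\oplus\mathbf P$
>
> $(\mathrm{F}^{\oplus})$ For each $V\subseteq W$, there is a set $X$ of indices such that $\min(\oplus\mathbf P,V)=\bigcup_{j\in X}\min(P_j,V)$

The *TeamQueue (TQ)* aggregators are exactly those that satisfy $(\mathrm F^\oplus)$ [Chandler and Booth, 2025a, Section 4.2], and the reader may take this as their definition. They satisfy $(\mathrm{SPU}^\oplus)$ and $(\mathrm{WPU}^\oplus)$, as one sees by taking $V=\{x,y\}$.

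Two anonymous TQ aggregators that satisfy $(\mathrm{Int}^\oplus)$ have received particular attention:

- *Synchronous TeamQueue*, $\oplus_{\mathrm{STQ}}$, forms each successive output rank as $\bigcup_i\min(P_i,V)$, where $V$ is the set of worlds not yet placed.
- *MinRank*, $\oplus_{\min}$, orders worlds by the least rank that they receive in any input.

Chandler & Booth define $\preccurlyeq_{\Psi\oslash S}$ as a TQ aggregate of the TPOs $\preccurlyeq_{\Psi\div A}$, for $A\in S$. Condition $(\mathrm{Int}^\oplus)$ is what then delivers $(\mathrm{Int}^\oslash_{\mathrm b})$.

## 3 Compositionality

It follows from $(\mathrm{Int}^\oslash_{\mathrm b})$ that $[\Psi\oslash(S_1\cup S_2)]=[\Psi\oslash S_1]\cap[\Psi\oslash S_2]$. Replacing belief sets by TPOs, and intersection by a binary aggregator, we obtain:

> $(\mathrm{Comp}^{\oslash}_{\preccurlyeq})$ For all $\Psi,S_1,S_2$: $\ \preccurlyeq_{\Psi\oslash(S_1\cup S_2)}\ =\ \preccurlyeq_{\Psi\oslash S_1}\oplus\preccurlyeq_{\Psi\oslash S_2}$

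For singletons $S_1$ and $S_2$, this is Chandler & Booth's own proposal. It can fail for larger sets.

**Example 1.** Let the prior be $a\prec b\prec c\prec d$. Moderate contraction by sentences whose sets of countermodels are $\{a\}$, $\{a,d\}$ and $\{b,d\}$ yields, respectively,
$$P:\ a\prec b\prec c\prec d,\qquad Q:\ a\prec d\prec b\prec c,\qquad R:\ \{a,b\}\prec d\prec c.$$
Applied to all three, $\oplus_{\mathrm{STQ}}$ returns $\{a,b\}\prec\{c,d\}$. Applied to $P$ and $Q$, it returns $a\prec\{b,d\}\prec c$. Aggregating this last TPO with $R$ gives $\{a,b\}\prec d\prec c$.

The intermediate result has lost the information that $P$ and $Q$ disagree about $c$ and $d$. This information becomes relevant once $b$ enters the lowest rank. The question is whether a different aggregator could avoid the problem.

### 3.1 Associative aggregation

Since union is commutative and associative, the obvious course is to look for an aggregator with the same properties.

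**Theorem 1.** *There is a commutative and associative binary aggregator satisfying $(\mathrm{Int}^\oplus)$ and $(\mathrm{SPU}^\oplus)$ iff $|W|\le4$. When $|W|\le4$, it can be chosen to be a TQ aggregator.*

No independence condition is assumed, nor any symmetry between worlds. Each of the four requirements is needed for the impossibility:

- Without associativity, we can use $\oplus_{\mathrm{STQ}}$.
- Without commutativity, we can unite the lowest ranks and order the other worlds as the first input does.
- Without $(\mathrm{Int}^\oplus)$, we can return whichever input comes first in a fixed list of all TPOs.
- Without $(\mathrm{SPU}^\oplus)$, we can unite the lowest ranks and tie all other worlds.

### 3.2 Inputs generated by contraction

Theorem 1 does not yet rule out $(\mathrm{Comp}^\oslash_\preccurlyeq)$. That principle forces commutativity and associativity only among TPOs obtained from a common state, and these are heavily constrained. The obstruction nevertheless survives.

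**Theorem 2.** *Let $\div$ be moderate contraction. The following are equivalent:*

1. *Some extension $\oslash$ of $\div$ satisfies $(\mathrm{Comp}^\oslash_\preccurlyeq)$ for some binary aggregator satisfying $(\mathrm{Int}^\oplus)$ and $(\mathrm{SPU}^\oplus)$.*
2. *$L$ has at most two atoms.*

### 3.3 Consulting the prior

In $(\mathrm{Comp}^\oslash_\preccurlyeq)$, one aggregator serves for all priors, just as intersection does for belief sets. This turns out to be essential to Theorem 2.

**Theorem 3.** *There is a family of binary TQ aggregators $\oplus_O$, one for each TPO $O$ and each satisfying $(\mathrm{Int}^\oplus)$, with the following property. Every AGM contraction operator satisfying $(\mathrm{C2}^\div_\preccurlyeq)$ has an extension $\oslash$ such that, for all $\Psi,S_1,S_2$,*
$$\preccurlyeq_{\Psi\oslash(S_1\cup S_2)}\ =\ \preccurlyeq_{\Psi\oslash S_1}\oplus_O\preccurlyeq_{\Psi\oslash S_2},\qquad\text{where }O=\ \preccurlyeq_\Psi .$$

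The construction gives precedence to the contractions by the most entrenched sentences, that is, those whose best countermodels are least plausible. Call the worlds that are still less plausible the *tail*. None of the contractions being combined moves a tail world into the lowest rank, so the ordering of the tail can safely be used to break ties. The remaining disagreements can be settled one pair of worlds at a time. The tie-breaking is arbitrary, and we offer the construction only as a proof of possibility.

## 4 The memory needed for aggregation

Instead of consulting the prior, one might attach some extra information to each output. We now ask how much is required.

Let $\oplus$ be anonymous, and write $\mathbf{PR}$ for the concatenation of two profiles. In the manner of Myhill and Nerode, and of [Chevaleyre *et al.*, 2009], call $\mathbf P$ and $\mathbf Q$ *equivalent* if $\oplus(\mathbf{PR})=\oplus(\mathbf{QR})$ for every, possibly empty, $\mathbf R$. We call the equivalence classes *summaries*. Each summary $z$ has a well-defined output $\mathrm{out}(z)$. Concatenation induces a commutative and associative operation $+$ on summaries.

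**Definition 1.** The *overhead* of $\oplus$ is $\log_2K$, where $K$ is the greatest number, possibly infinite, of summaries that share one output.

Suppose that we store the output together with a tag, from which the output for any enlarged profile must be recoverable. Then $K$ different tags are necessary. They are also sufficient, and allow any two stored results to be combined.

The two best-known TQ aggregators differ sharply on this measure.

**Proposition 1.** *(a) The overhead of $\oplus_{\min}$ is at most $m-1$. (b) For $m\ge4$, the overhead of $\oplus_{\mathrm{STQ}}$ lies between $\binom{m-2}{\lfloor (m-2)/2\rfloor}-m$ and $m2^m$.*

Theorem 1 suggests that some overhead is unavoidable, but leaves open that a few bits might do. A TPO carries about $m\log_2m$ bits, and an aggregator could use its freedom in resolving disagreements to encode information in the output itself. Our main quantitative result is that this cannot improve on MinRank's order of growth.

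**Theorem 4.** *There are absolute constants $\kappa>0$ and $m_0$ such that, for $m\ge m_0$, every anonymous aggregator that is defined on all profiles and satisfies $(\mathrm{Int}^\oplus)$, $(\mathrm{SPU}^\oplus)$ and $(\mathrm{WPU}^\oplus)$ has overhead at least $\kappa m$.*

The least overhead in this class is therefore $\Theta(m)$, and likewise among its TQ members. The constant $\kappa$ that our proof supplies is extremely small, so the theorem identifies only the rate of growth.

Chandler & Booth [2025a] remark that their method would need adapting for states richer than TPOs. Theorem 4 constrains such adaptations, whatever the internal structure of the states.

**Corollary 1.** *Let $m\ge m_0$. Suppose that a set of states, in which every TPO occurs, has a commutative and associative binary operation. Suppose also that the TPO of each result satisfies $(\mathrm{Int}^\oplus)$, $(\mathrm{SPU}^\oplus)$ and $(\mathrm{WPU}^\oplus)$ relative to the TPOs of its two arguments. Then some TPO is shared by at least $2^{\kappa m}$ states.*

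For comparison, consider the ranking functions [Spohn, 1988] with values in $\{1,\dots,m\}$, normalised to have minimum 1. Under the familiar operation of pointwise minimum, they meet these conditions with at most $2^{m-1}$ states per TPO.

## 5 Concluding comments

The intersective approach can be extended to TPOs. Its law for unions cannot in general be extended by a fixed aggregator that unites lowest ranks and respects strict unanimity. We have examined two remedies: letting the aggregator depend on the prior, and enriching its outputs. The second reveals a cost of Synchronous TeamQueue, whose overhead is exponential where that of MinRank is linear.

Three questions remain. First, what is the best constant in Theorem 4? Second, that theorem uses arbitrary profiles. How much memory is needed on just the profiles that a given serial operator generates? Third, which serial operators escape Theorem 2? Natural contraction does, since it enlarges the lowest rank and leaves the order of all other worlds alone, so that unanimity determines every aggregate. We do not have a general characterisation.

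## References

- C. Alchourrón, P. Gärdenfors and D. Makinson (1985). On the logic of theory change: partial meet contraction and revision functions. *Journal of Symbolic Logic* 50.
- K. Arrow (1963). *Social Choice and Individual Values*, 2nd edition. Wiley.
- R. Booth and J. Chandler (2016). Extending the Harper Identity to iterated belief change. *IJCAI*. arXiv:1604.05419.
- R. Booth and J. Chandler (2017). The irreducibility of iterated to single revision. *Journal of Philosophical Logic* 46.
- R. Booth and J. Chandler (2019). From iterated revision to iterated contraction: extending the Harper Identity. *Artificial Intelligence* 277.
- J. Chandler and R. Booth (2025a). Parallel belief contraction via order aggregation. *IJCAI*. arXiv:2501.13295.
- J. Chandler and R. Booth (2025b). Parallel belief revision via order aggregation. *IJCAI*. arXiv:2505.13914.
- Y. Chevaleyre, J. Lang, N. Maudet and G. Ravilly-Abadie (2009). Compiling the votes of a subelectorate. *IJCAI*.
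- S. Chopra, A. Ghose, T. Meyer and K.-S. Wong (2008). Iterated belief change and the recovery axiom. *Journal of Philosophical Logic* 37.
- B. Dushnik and E. W. Miller (1941). Partially ordered sets. *American Journal of Mathematics* 63.
- A. Fuhrmann and S. O. Hansson (1994). A survey of multiple contractions. *Journal of Logic, Language and Information* 3.
- P. Maynard-Reid II and D. Lehmann (2000). Representing and aggregating conflicting beliefs. *KR*. arXiv:cs/0203013.
- P. Maynard-Reid II and Y. Shoham (2001). Belief fusion: aggregating pedigreed belief states. *Journal of Logic, Language and Information* 10.
- R. Ramachandran, A. Nayak and M. Orgun (2012). Three approaches to iterated belief contraction. *Journal of Philosophical Logic* 41.
- W. Spohn (1988). Ordinal conditional functions: a dynamic theory of epistemic states. In *Causation in Decision, Belief Change, and Statistics II*. Kluwer.
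- W. Spohn (2010). Multiple contraction revisited. In *EPSA Epistemology and Methodology of Science*. Springer.
- L. Xia and V. Conitzer (2010). Compilation complexity of common voting rules. *AAAI*.

## Appendix: proofs

### Two lemmas

Both positive constructions use the following observation.

**Lemma 1.** *Given a profile $\mathbf P$, let $T=\bigcup_i\mathrm{low}(P_i)$. For each $j$ in a non-empty set of indices, let $f_j$ represent $P_j$ on $W\setminus T$. Let $R$ have lowest rank $T$ and be represented on $W\setminus T$ by $f=\min_jf_j$. Then $R$, taken as the output for $\mathbf P$, satisfies $(\mathrm{Int}^\oplus)$ and $(\mathrm F^\oplus)$.*

**Proof.** The first condition is immediate. For the second, let $V\neq\varnothing$. If $V$ meets $T$, then $\min(R,V)=V\cap T$. This is the union of the sets $\min(P_i,V)$ over those $i$ for which $V$ meets $\mathrm{low}(P_i)$.

Otherwise, let $\lambda$ be the least value of $f$ on $V$. For $x\in V$, we have $f(x)=\lambda$ iff $f_j(x)=\lambda$ for some $j$. So $\min(R,V)$ is the union of the sets $\min(P_j,V)$ over those $j$ for which the least value of $f_j$ on $V$ is $\lambda$. ∎

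The negative parts of Theorems 1 and 2 use a veto argument in the tradition of Arrow [1963], with vetoes attached to worlds in the lowest rank.

Let $|W|\ge3$, and let $\oplus$ be a binary aggregator satisfying $(\mathrm{Int}^\oplus)$ and $(\mathrm{SPU}^\oplus)$. Let $\mathcal C$ be a set of TPOs that is closed under $\oplus$ and on which $\oplus$ is commutative and associative. For distinct worlds $c,d$:

- $R_{cd}$ is the TPO $W\setminus\{c,d\}\prec c\prec d$.
- We write $c\to d$ if $c\preccurlyeq d$ in $R_{cd}\oplus R_{dc}$.
- $P$ *favours* $(c,d)$ if $c\notin\mathrm{low}(P)$ and $c\prec_Pd$.
- A world $t\notin\{c,d\}$ *guards* $(c,d)$ in $\mathcal C$ if $c\preccurlyeq d$ holds in $P\oplus Q$ for all $P,Q\in\mathcal C$ such that $t\in\mathrm{low}(P)$, $P$ favours $(c,d)$, and $Q$ favours $(d,c)$.

Note that $\to$ does not depend on $\mathcal C$. If $R_{cd}$ and $R_{dc}$ commute, then $c\to d$ or $d\to c$.

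**Lemma 2.** *(a) If $c\to d$ and $R_{dc}\in\mathcal C$, then some world guards $(c,d)$ in $\mathcal C$.*

*(b) Suppose that $t$ guards $(y,x)$ and $t'$ guards $(z,y)$ in $\mathcal C$. Then there are no $P,Q\in\mathcal C$, with lowest ranks disjoint from $\{x,y,z\}$, such that*
$$t\in\mathrm{low}(P),\quad y\prec_Px\prec_Pz,\qquad t'\in\mathrm{low}(Q),\quad x\prec_Qz\prec_Qy.$$

**Proof.** (a) Suppose not. For each $t\notin\{c,d\}$, choose $P_t,Q_t\in\mathcal C$ witnessing that $t$ is not a guard. Thus $d\prec c$ in $P_t\oplus Q_t$. No lowest rank of a $P_t$ or $Q_t$ contains $c$ or $d$, and $t\in\mathrm{low}(P_t)$. So $(\mathrm{Int}^\oplus)$ and $(\mathrm{SPU}^\oplus)$ give
$$\bigoplus_tP_t=R_{cd},\qquad R_{dc}\oplus\bigoplus_tQ_t=R_{dc}.$$
By commutativity and associativity,
$$R_{cd}\oplus R_{dc}=R_{dc}\oplus\bigoplus_t(P_t\oplus Q_t).$$
Every term on the right has $d\prec c$, hence so does the left-hand side. This contradicts $c\to d$.

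(b) The two guards give $y\preccurlyeq x$ and $z\preccurlyeq y$ in $P\oplus Q=Q\oplus P$. But $(\mathrm{SPU}^\oplus)$ gives $x\prec z$. ∎

### Proof of Theorem 1

**Impossibility for $m\ge5$.** Suppose that such an aggregator exists, and let $\mathcal C$ be the set of all TPOs. For each unordered pair of worlds, select one direction $(c,d)$ with $c\to d$. This gives a tournament on $W$. By Lemma 2(a), each arc $(c,d)$ has a guard $t(c,d)$. Define the triple
$$\gamma(c,d)=\{c,d,t(c,d)\}.$$

If $(z,y)$ and $(y,x)$ are arcs, then $t(y,x)=z$ or $t(z,y)=x$. For otherwise both guards lie outside $\{x,y,z\}$, and TPOs of the kind excluded by Lemma 2(b) exist. Hence:

> (∗) Every directed path with two arcs contains an arc that $\gamma$ maps to the vertex set of that path.

Every triple in a tournament contains such a path. So $\gamma$ maps the arcs onto the triples, and $\binom m3\le\binom m2$. This forces $m=5$, in which case there are ten arcs and ten triples, and $\gamma$ is a bijection.

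A cyclic triple contains three directed two-arc paths, and no arc lies on all three. By (∗), it would have two preimages under $\gamma$. So there is no cyclic triple, and the tournament is transitive. But then the arc from its source to its sink lies on no directed two-arc path. By (∗), the other nine arcs map onto all ten triples, which is impossible.

**Construction for $m=4$.** Identify $W$ with the integers modulo 4. Let
$$\Lambda=\{-2,0,1\}^2\cup\{(-2,-1),(-1,-2),(1,2),(2,1)\}.$$
For each $a\in W$, every TPO $P$ is represented on $W\setminus\{a\}$ by exactly one function $f^a_P$ with
$$f^a_P(a+1)=0,\qquad \big(f^a_P(a+2),f^a_P(a+3)\big)\in\Lambda.$$
Indeed, the signs record how the two worlds compare with $a+1$. The last four vectors cover the cases in which they lie strictly on the same side of $a+1$ and are not tied.

The set $\Lambda$ is closed under pointwise minima. If a minimum has an entry $-1$, its other entry is $-2$. If it has an entry $2$, all the vectors involved are equal. Otherwise it lies in $\{-2,0,1\}^2$.

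For each $T\subseteq W$ of size 1 or 2, fix a *leader* $a\in T$ with $a+1\notin T$. Given a profile, let $T$ be the union of its lowest ranks, and make $T$ the lowest rank of the output. If $|T|\ge3$, this determines the output. Otherwise, let $a$ be the leader of $T$. Order $W\setminus T$ by the minimum of the $f^a_P$ over the inputs $P$ with $a\in\mathrm{low}(P)$. This aggregator is anonymous, and by Lemma 1 it satisfies $(\mathrm{Int}^\oplus)$ and $(\mathrm F^\oplus)$.

For associativity, it suffices to show that replacing a subprofile $\mathbf Q$ by its output $R$ leaves the overall output unchanged. The set $T$ is unchanged, so assume that $|T|\le2$, with leader $a$. If $a\notin\mathrm{low}(R)$, neither $\mathbf Q$ nor $R$ contributes to the minimum. Otherwise, let $g$ be the minimum of the functions contributed by $\mathbf Q$. There are two cases.

- $\mathrm{low}(R)=\{a\}$. Then $g$ represents $R$ on $W\setminus\{a\}$. Since $\Lambda$ is closed under minima, $g=f^a_R$.
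- $\mathrm{low}(R)=T$ and $|T|=2$. Then $W\setminus T=\{a+1,b\}$ for some $b$. Both $g$ and $f^a_R$ represent $R$ on this set and vanish at $a+1$, so they have the same sign at $b$. The overall output depends only on the signs at $b$ of the contributed functions.

In both cases the output is unchanged.

**Construction for $m<4$.** Extend every TPO to four worlds by appending a fixed chain of new worlds above all the old ones. By $(\mathrm{SPU}^\oplus)$, the TPOs of this form are closed under the aggregator just constructed. Restricting its outputs to $W$ gives the required aggregator. ∎

### Proof of Theorem 2

**From 2 to 1.** Here $|W|\le4$. Take the TQ aggregator of Theorem 1, which is idempotent by $(\mathrm{SPU}^\oplus)$ and $(\mathrm{WPU}^\oplus)$. Setting $\preccurlyeq_{\Psi\oslash S}\,=\bigoplus_{A\in S}\preccurlyeq_{\Psi\div A}$ gives $(\mathrm{Comp}^\oslash_\preccurlyeq)$.

**From 1 to 2.** Assume 1, and suppose that $|W|\ge8$. For each $\Psi$, let $\mathcal C_\Psi$ be the set of all TPOs $\preccurlyeq_{\Psi\oslash S}$. By $(\mathrm{Comp}^\oslash_\preccurlyeq)$, this set is closed under $\oplus$, and $\oplus$ is commutative and associative on it.

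Suppose that $\preccurlyeq_\Psi$ is linear, with least world $w$ and greatest world $y$. For $t\notin\{w,y\}$, contract by sentences whose sets of countermodels are $\{t,y\}$ and $\{t\}$. This shows that $\mathcal C_\Psi$ contains:

- $P_t$, which has lowest rank $\{w,t\}$, then $y$, then the other worlds in their prior order;
- $Q_t$, which has lowest rank $\{w,t\}$, then the other worlds in their prior order.

For $u\notin\{w,y\}$, aggregating the $P_t$ over all $t\notin\{w,y,u\}$ gives $R_{yu}$. Aggregating the corresponding $Q_t$ gives $R_{uy}$. So both belong to $\mathcal C_\Psi$, and they commute. Every pair $\{u,y\}$ arises in this way for some $\Psi$. Hence $u\to y$ or $y\to u$ for all distinct $u,y$.

Now fix a world $w$ and seven other worlds. On those seven, select a tournament contained in $\to$. Any four vertices span six arcs, so at most three vertices have out-degree at most 1. Likewise, at most three have in-degree at most 1. Some vertex $y$ therefore has a set $X$ of at least two out-neighbours and a set $Z$ of at least two in-neighbours. As $|X|+|Z|=6$, we have $|X||Z|\ge8$.

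Choose $\Psi$ so that $\preccurlyeq_\Psi$ is linear, has least world $w$ and greatest world $y$, and puts all of $X$ below all of $Z$. By Lemma 2(a), in $\mathcal C_\Psi$ there is a guard $t_x$ of $(y,x)$ for each $x\in X$, and a guard $t_z$ of $(z,y)$ for each $z\in Z$.

The world $w$ lies in the lowest rank of every member of $\mathcal C_\Psi$. So if $w$ guards a pair, every world outside that pair does too. We may therefore take all these guards to differ from $w$.

At most $|X|+|Z|=6$ pairs $(x,z)\in X\times Z$ satisfy $t_x=z$ or $t_z=x$. Choose a pair that satisfies neither. Then $y\prec x\prec z$ in $P_{t_x}$ and $x\prec z\prec y$ in $Q_{t_z}$, and both lowest ranks avoid $\{x,y,z\}$. This contradicts Lemma 2(b). ∎

### Proof of Theorem 3

Fix $O$, and let $r(x)$ be the rank of $x$ in $O$. The *depth* of a TPO $P$ is
$$\ell(P)=\max\{r(x)\mid x\in\mathrm{low}(P)\}.$$
Its *key* is the pair consisting of $\ell(P)$ and the restriction of $P$ to $\{x\mid r(x)>\ell(P)\}$. Fix a linear order on keys in which greater depth implies a greater key.

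Let $\mathcal D_O$ be the set of TPOs $P$ that agree with $O$ on
$$\{x\notin\mathrm{low}(P)\mid r(x)\le\ell(P)\}.$$

**Serial contractions belong to $\mathcal D_O$.** Let $\preccurlyeq_\Psi\,=O$ and $P=\,\preccurlyeq_{\Psi\div A}$. If $A$ is a tautology, then $P=O$ by $(\mathrm{C2}^\div_\preccurlyeq)$. Otherwise $\ell(P)$ is the least $O$-rank of a $\neg A$-world, and all $\neg A$-worlds of that rank lie in $\mathrm{low}(P)$. The displayed set then consists of $A$-worlds, and $(\mathrm{C2}^\div_\preccurlyeq)$ applies.

**The aggregator.** Consider a profile of members of $\mathcal D_O$. Call the inputs with the greatest key its *winners*. Let $\ell$ be their depth and $T$ the union of the lowest ranks of all inputs. Then $W\setminus T$ is the disjoint union of
$$E=\{x\notin T\mid r(x)\le\ell\}\qquad\text{and}\qquad D=\{x\mid r(x)>\ell\}.$$
The winners agree with $O$ on $E$, and with each other on $D$.

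Represent each winner on $W\setminus T$ by a real function that equals $r$ on $E$. This is possible because the ranks that miss $E$ can be given suitable values between, below or above those of the ranks that meet it. Define the output from these functions as in Lemma 1. It satisfies $(\mathrm{Int}^\oplus)$ and $(\mathrm F^\oplus)$, and is completely described as follows:

1. Its lowest rank is $T$.
2. It agrees with $O$ on $E$ and with the winners on $D$.
3. For $d\in D$ and $e\in E$, it has $d\preccurlyeq e$ iff some winner does, and $d\prec e$ iff some winner does.

The output is thus independent of the chosen functions. By 1 and 2, it belongs to $\mathcal D_O$ and has the winners' key.

**Associativity.** Replace a subprofile $\mathbf Q$ by its output $R$. This changes neither $T$ nor the greatest key, so $E$, $D$ and clauses 1 and 2 are unaffected.

Moreover, $R$ is a winner iff $\mathbf Q$ contained a winner. In that case, the winners of $\mathbf Q$ are exactly the overall winners that it contained. Also, $\mathbf Q$ has the same set $D$, and its own set $E$ includes the overall one. Clause 3 for $\mathbf Q$ then shows that clause 3 for the whole profile is unaffected.

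Let $\oplus_O$ be this aggregator on pairs from $\mathcal D_O$, and $\oplus_{\mathrm{STQ}}$ on all other pairs. On $\mathcal D_O$ it is commutative, associative and idempotent. It remains to define $\preccurlyeq_{\Psi\oslash S}$ by aggregating the $\preccurlyeq_{\Psi\div A}$, for $A\in S$, using $\oplus_O$ with $O=\,\preccurlyeq_\Psi$. ∎

### Proof of Proposition 1

(a) Let $f$ be the pointwise minimum of the inputs' rank functions. Profiles with the same $f$ are equivalent. Furthermore, $f$ is determined by the output together with the set of values of $f$. That set is a subset of $\{1,\dots,m\}$ containing 1, so $K\le2^{m-1}$.

(b) Profiles with the same map $V\mapsto\bigcup_i\min(P_i,V)$ are equivalent. There are at most $2^{m2^m}$ such maps, which gives the upper bound.

For the lower bound, fix distinct worlds $a,b$. Put $U=W\setminus\{a,b\}$, $q=\lfloor(m-2)/2\rfloor$ and $M=\binom{m-2}{q}$. For each non-empty family $\mathcal F$ of $q$-subsets of $U$, let $\mathbf P_{\mathcal F}$ consist of the TPOs
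$$a\prec X\prec b\prec U\setminus X\qquad(X\in\mathcal F).$$
For a $q$-subset $Y$ of $U$, append the TPO $\{a\}\cup Y\prec U\setminus Y\prec b$. The first output rank is then $\{a\}\cup Y$. The second contains $b$ iff $X\subseteq Y$ for some $X\in\mathcal F$, that is, iff $Y\in\mathcal F$.

So the $2^M-1$ profiles $\mathbf P_{\mathcal F}$ are pairwise inequivalent. The output for $\mathbf P_{\mathcal F}$ itself depends only on $\bigcup\mathcal F$. Hence $K\ge(2^M-1)/2^{m-2}\ge2^{M-m}$. ∎

### Proof of Theorem 4

Say that a summary $z$ *conceals* $(d,c)$ if $d\prec c$ in $\mathrm{out}(z)$, but no profile in $z$ has $d\prec c$ in all its members. We divide $W$ into blocks and show that, if $K$ is small, concealment can be forced in a fixed fraction of any chosen set of blocks. The positions of those blocks then carry more information than the output has room for.

**Step 1: Notation.** We may assume that $K$ is finite. The summaries then form a finite commutative semigroup, so there is an integer $\omega\ge1$ such that $\omega z$ is idempotent for every $z$. Let $\tau(P)$ be the summary of $\omega$ copies of $P$. Every sum of summaries of the form $\tau(P)$ is idempotent.

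Let $\mathcal J$ be the set of the six 2-element subsets of $\{1,2,3,4\}$, and let $G=\mathcal J\times\{0,1\}$. Put $k=\lfloor m/12\rfloor$. Choose disjoint copies $G_1,\dots,G_k$ of $G$ in $W$, called *blocks*, and write their worlds as $(i,J,s)$. Let $W_0$ contain the leftover worlds. For $t\in\{1,2,3,4\}$ and $J\in\mathcal J$, define
$$T_t=W_0\cup\{(i,J',s)\mid t\in J'\},\qquad U_J=\{(i,J,s)\mid i\le k,\ s\in\{0,1\}\}.$$
Every $J'\ne J$ has an element outside $J$, so
$$\bigcup_{t\notin J}T_t=W\setminus U_J.\tag{1}$$

Let $H$ be the six-element set obtained from $G$ by identifying $(J,s)$ with $(J^c,s)$, where $J^c=\{1,2,3,4\}\setminus J$. For every $i$ and $t$, the quotient map gives a bijection from $G_i\setminus T_t$ to $H$. Let $N$ be the number of TPOs on $H$.

Call a TPO *$t$-stacked* if its lowest rank is $T_t$ and it puts all of $G_i\setminus T_t$ strictly below all of $G_j\setminus T_t$ whenever $i<j$. There are $N^k$ such TPOs for each $t$.

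Let $\mathrm{Con}(z)$ be the set of $i$ such that $z$ conceals a pair of worlds in $G_i\setminus\mathrm{low}(\mathrm{out}(z))$. Finally, fix the constants
$$\theta=2^{-12}(64/12!)^{384},\qquad\eta=\theta/512.$$

> **Claim.** Let $I\subseteq\{1,\dots,k\}$ have size $n\ge1$, and let $b_i$ be a TPO on $H$ for each $i\notin I$. Suppose that $K^{2304}<\exp(\theta n/8)$. Then there are $t$ and a summary $z$ such that:
>
> (i) $\mathrm{out}(z)$ is $t$-stacked and orders $G_i\setminus T_t$ by $b_i$ for each $i\notin I$;
>
> (ii) $\mathrm{Con}(z)\subseteq I$ and $|\mathrm{Con}(z)|\ge\eta n$.

Steps 2 to 4 prove the Claim.

**Step 2: Fixing the tags.** Let $\Omega$ be the set of tuples $p=(p_i)_{i\in I}$ of linear orders on $G$. Let $P_t(p)$ be the $t$-stacked TPO that orders $G_i\setminus T_t$ by $p_i$ for $i\in I$, and by $b_i$ otherwise.

Define $\sigma_J(p)\in\{0,1\}^I$ by letting its $i$th entry be the $s$ for which $(J,s)$ precedes $(J,1-s)$ in $p_i$. Call $(\sigma_J(p))_{J\in\mathcal J}$ the *signature* of $p$. Each possible signature belongs to exactly $(12!/64)^n$ members of $\Omega$. Put
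$$x_J(p)=\sum_{t\notin J}\tau(P_t(p)).$$

By (1) and $(\mathrm{Int}^\oplus)$, the lowest rank of $\mathrm{out}(x_J(p))$ is $W\setminus U_J$. The two TPOs in the sum agree on $U_J$. By $(\mathrm{SPU}^\oplus)$ and $(\mathrm{WPU}^\oplus)$, the output agrees with them there. So $\mathrm{out}(x_J(p))$ depends on $p$ only through $\sigma_J(p)$.

Give the summaries that share any one output distinct tags from $\{1,\dots,K\}$. There is a set $\Gamma\subseteq\Omega$, with $|\Gamma|\ge K^{-6}|\Omega|$, on which the tags of all six summaries $x_J(p)$ are constant. Thus:
$$\text{for }p\in\Gamma,\text{ the summary }x_J(p)\text{ is determined by }\sigma_J(p).\tag{2}$$

**Step 3: Finding a configuration in $\Gamma$.** For each $J$, choose $\sigma_J^0,\sigma_J^1\in\{0,1\}^I$, all uniformly and independently. For $v\in\{0,1\}^{\mathcal J}$, put $\sigma^v=(\sigma_J^{v(J)})_{J\in\mathcal J}$. Then, independently for each of the $64\cdot6=384$ pairs $(v,J)$, choose $p^{v,J}$ uniformly among the members of $\Omega$ with signature $\sigma^v$.

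Let $\alpha(\sigma)$ be the proportion of the tuples with signature $\sigma$ that lie in $\Gamma$. For uniform $\sigma$ we have $\mathbb E\alpha\ge K^{-6}$. The probability that all 384 tuples lie in $\Gamma$ is
$$\mathbb E\prod_v\alpha(\sigma^v)^6\ \ge\ (\mathbb E\alpha^6)^{64}\ \ge\ (\mathbb E\alpha)^{384}\ \ge\ K^{-2304}.\tag{3}$$

The second inequality is Jensen's. The first is the standard Cauchy–Schwarz box inequality. To verify it, let $B_j$ be the expected product of the $2^j$ values of $\alpha^6$ obtained when the first $j$ arguments are each sampled twice and the others once. Conditioning on all samples except those of argument $j+1$ expresses $B_j$ as the mean of a random variable and $B_{j+1}$ as the mean of its square. So $B_{j+1}\ge B_j^2$, and $B_6\ge B_0^{64}$.

For each $(v,J)$, fix a linear order $q^{v,J}$ on $G$ that lists, from the bottom:

- the five elements $(J',v(J'))$ with $J'\ne J$;
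- then $(J,v(J))$, followed by $(J,1-v(J))$;
- then the five elements $(J',1-v(J'))$ with $J'\ne J$.

Call $i\in I$ *good* if the $i$th entry of $\sigma_J^s$ is $s$ for all $J,s$, and $p_i^{v,J}=q^{v,J}$ for all $v,J$. The first condition has probability $2^{-12}$. Given it, each $q^{v,J}$ is one of the $12!/64$ equally likely values of $p_i^{v,J}$. So each $i$ is good with probability $\theta$, independently of the others.

By Chernoff's bound, the probability of having fewer than $\theta n/2$ good indices is at most $\exp(-\theta n/8)$. By hypothesis, this is less than $K^{-2304}$. In view of (3), we can fix an outcome in which all the $p^{v,J}$ lie in $\Gamma$ and at least $\theta n/2$ indices are good.

**Step 4: Forcing concealment.** By (2), there are summaries $x_J^0,x_J^1$ such that $x_J(p^{v,J'})=x_J^{v(J)}$ for all $v$ and $J'$. Put $y_J=x_J^0+x_J^1$.

For each good $i$, completeness of the outputs lets us choose $u\in\{0,1\}^{\mathcal J}$ such that
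$$(i,J,1-u(J))\preccurlyeq(i,J,u(J))\quad\text{in }\mathrm{out}(y_J),\text{ for every }J.\tag{4}$$
There are 64 possible choices. So a single $u$ satisfies (4) throughout some set $I'$ of at least $\theta n/128$ good indices.

Let $p^J$ be the tuple $p^{v,J}$ for which $v$ differs from $u$ exactly at $J$. Define
$$z_t=\sum_{J'\in\mathcal J}\tau(P_t(p^{J'})).$$
Rearranging the sums and using idempotence, we obtain, for every $J$,
$$\sum_{t\notin J}z_t=\sum_{J'\in\mathcal J}x_J(p^{J'})=x_J^{1-u(J)}+5\,x_J^{u(J)}=y_J.\tag{5}$$

Fix $i\in I'$, and write $d_J=(i,J,u(J))$ and $c_J=(i,J,1-u(J))$. Since $i$ is good, $p_i^J$ lists the $d_{J'}$ with $J'\ne J$, then $c_J$, then $d_J$, then the $c_{J'}$ with $J'\ne J$. All six orders therefore place $d_J$ strictly below $c_{J'}$ whenever $J\ne J'$. (This is the "standard example" of order dimension theory [Dushnik and Miller, 1941].)

For each $t$, at most one $J$ with $t\notin J$ has $c_J\preccurlyeq d_J$ in $\mathrm{out}(z_t)$. For if both $J$ and $J'$ did, then $(\mathrm{SPU}^\oplus)$ would give the cycle
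$$c_J\preccurlyeq d_J\prec c_{J'}\preccurlyeq d_{J'}\prec c_J.$$
There are four values of $t$ and six of $J$. So some $J$ has $d_J\prec c_J$ in $\mathrm{out}(z_t)$ for both $t\notin J$.

Suppose that neither of these two summaries conceals $(d_J,c_J)$. Then each contains a profile that is unanimous for $d_J\prec c_J$. By (5), the concatenation of these profiles lies in $y_J$. By $(\mathrm{SPU}^\oplus)$, we get $d_J\prec c_J$ in $\mathrm{out}(y_J)$, contradicting (4).

Hence every $i\in I'$ lies in $\mathrm{Con}(z_t)$ for some $t$. For some $t$, therefore, $|\mathrm{Con}(z_t)|\ge|I'|/4\ge\eta n$.

The profile that defines this $z_t$ consists of $t$-stacked TPOs, all of which order $G_i\setminus T_t$ by $b_i$ for $i\notin I$. The three conditions on $\oplus$ give (i). That profile is also unanimous for every strict comparison that the output makes within such a set $G_i\setminus T_t$. So $\mathrm{Con}(z_t)\subseteq I$, and the Claim is proved.

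**Step 5: Counting.** Put $\delta=(2N)^{-1/\eta}$ and $n=\lfloor\delta k\rfloor$, and let $m$ be large enough that $n\ge1$. If $K^{2304}\ge\exp(\theta n/8)$, then $\log_2K\ge\theta n/18432$.

Otherwise, the Claim assigns a summary to each of the $\binom knN^{k-n}$ choices of $I$ and $(b_i)_{i\notin I}$. All these summaries have stacked outputs, so there are at most $4N^kK$ of them.

Consider one such summary $z$, and let $h=|\mathrm{Con}(z)|$, so that $\eta n\le h\le n$. Its output determines $t$, since the sets $T_t$ are distinct. By (i), $z$ and $I$ together determine all the $b_i$. By (ii), $I$ must include $\mathrm{Con}(z)$. The number of choices to which $z$ is assigned is therefore at most
$$\binom{k-h}{n-h}\le\binom kn\Big(\frac nk\Big)^h\le\binom kn\delta^{\eta n}=\binom kn(2N)^{-n}.$$
It follows that $N^{k-n}\le4N^kK(2N)^{-n}$, that is, $K\ge2^{n-2}$.

In either case,
$$\log_2K\ \ge\ \min\{\theta n/18432,\ n-2\},\qquad n=\big\lfloor\delta\lfloor m/12\rfloor\big\rfloor.$$
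Since $\theta$ and $\delta$ are positive absolute constants, the theorem follows. ∎

### Proof of Corollary 1

Choose one state for each TPO. Aggregate a profile by combining the chosen states of its members and returning the TPO of the result. This aggregator is anonymous. By induction on the length of the profile, it satisfies $(\mathrm{Int}^\oplus)$, $(\mathrm{SPU}^\oplus)$ and $(\mathrm{WPU}^\oplus)$.

Profiles that yield the same state are equivalent. So each TPO belongs to at least as many states as there are summaries with that output, and Theorem 4 applies. ∎
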